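# On the Complexity of Verifying Controllability and Observability of Networked Dynamic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which topologies allow the controllability and observability of a network of $N$ linear time invariant subsystems to be verified exactly in less than quadratic time. The subsystems may all differ, and any number of them may carry actuators or sensors. Their dimensions and numbers of neighbors are bounded, and algebraic loops are excluded. For every subgraph-closed class of topologies with balanced separators of size $O(N^\beta)$, $\beta<1$, a randomized algorithm finds the minimal polynomials of the uncontrollable and the unobservable dynamics in $O(N^{2-\delta})$ arithmetic operations, where $\delta>0$ depends only on $\beta$. This covers planar and minor-free topologies, and nearest neighbor topologies in every fixed dimension. Conversely, every other subgraph-closed class of bounded degree is universal. For infinitely many sizes, and after a preprocessing that depends only on the size, it simulates all networks of the above kind with an arbitrarily small loss in the exponent. A subquadratic test for such a class would, in the same sense, break the quadratic barrier for testing nonsingularity of sparse matrices.

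## I. Introduction

Controllability and observability decide whether a plant can be steered and whether its state can be recovered, and most design methods begin by checking them. The classical rank tests settle both questions, but they treat a network of many small subsystems as one dense matrix. Zhou [1] asked for tests that remain affordable for large networks with arbitrary wiring and heterogeneous dynamics. He reduced the PBH test to one sparse rank test for each transmission zero of the subsystems. That reduction presupposes that certain subsystem transfer matrices have full column normal rank. It leaves open how the total cost grows with the number $N$ of subsystems, and how this growth depends on the topology.

Fast criteria are known for special dynamics, such as Laplacians of grids [3], and for other notions, such as structural controllability [4]. Recent work includes Krylov certificates of uncontrollability [5] and polynomial time tests for a network-respecting variant of controllability [6]. For the exact problem, the relevant worst case bounds come from computer algebra. Dense methods cost $\tilde O(N^\omega)$, where $\omega$ is the exponent of matrix multiplication [7]. Wiedemann's method and its block versions find the minimal polynomial of a sparse matrix in $\tilde O(N^2)$ operations [8]–[10].

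When the topology has separators of size $O(N^\beta)$, $\beta\ge 1/2$, nested dissection tests a single candidate mode in $\tilde O(N^{\beta\omega})$ operations [12], [13]. There can be about $N$ candidates, however, and for $\beta\ge 2/\omega$ the bound is not subquadratic even for one of them. Characteristic polynomials of trees can be found in nearly linear time [15], but Reif's algorithm for general separable matrices does at least quadratic work [14]. We know of no published subquadratic test even for planar networks.

This paper classifies the topologies for networks with bounded subsystem dimensions, bounded degree and no algebraic loops. Feedback loops that pass through states are unrestricted. Every subgraph-closed class of topologies falls into one of two cases.

- The class has separators of size $O(N^\beta)$ for some $\beta<1$, however close to $1$. Then a randomized algorithm finds all uncontrollable and unobservable modes, as the roots of two polynomials, in $O(N^{2-\delta})$ arithmetic operations (Theorem 1). No rank, symmetry or genericity condition is imposed on the subsystems.
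- The class has no such separators. Then it is as hard as the class of all bounded degree topologies, for infinitely many sizes and up to a preprocessing that depends only on the size (Theorem 2).

The algorithm develops Zhou's observation that only the zero dynamics of a part of the network can hide a mode. We apply it to clusters of subsystems, and replace all sensors of a cluster by as many virtual sensors as it has incoming links. A random output injection that is global, but uses only a few channels, then separates hidden modes from visible ones. The resulting system can be advanced by many time steps at once, at a cost per step and trajectory that is polynomially smaller than its number of states.

Several tools are borrowed. The baby step/giant step form of the block Wiedemann method is due to Kaltofen and Villard [10]. Comparing spectra before and after a random perturbation is familiar from the computation of fixed modes [24] and of Frobenius forms [11]. Advancing a sparse recursion by many steps through a decomposition of its graph was used in [26] to save memory traffic, and our online schedule follows [25]. Fast rectangular matrix multiplication [16]–[18] turns these ideas into a saving in arithmetic.

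Section II describes the model and collects known results. Section III develops the algorithm, and Section IV treats the remaining topologies. Section V lists limitations and open questions. Proofs are given in the appendix.

As for notation, $\mathbf{diag}\{X_j\}$ is the block diagonal matrix with blocks $X_j$, and $\mu_M$ is the minimal polynomial of a matrix or linear map $M$. The minimal polynomial on the zero space is $1$. The symbol $\tilde O$ hides logarithmic factors, and "with high probability" means with probability $1-O(1/N)$.

## II. System Description and Some Preliminaries

We use the model of [1], omitting terms that do not affect controllability or observability. Subsystem $i\in\{1,\dots,N\}$ and the interconnection are given by

$$
\begin{bmatrix}x(t+1,i)\\ z(t,i)\\ y(t,i)\end{bmatrix}
=\begin{bmatrix}A_{\bf TT}(i)&A_{\bf TS}(i)&B_{\bf T}(i)\\ A_{\bf ST}(i)&A_{\bf SS}(i)&B_{\bf S}(i)\\ C_{\bf T}(i)&C_{\bf S}(i)&0\end{bmatrix}
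\begin{bmatrix}x(t,i)\\ v(t,i)\\ d(t,i)\end{bmatrix},
\qquad v(t)=\Phi z(t). \tag{1}
$$

Here $x$ is the state, $d$ and $y$ are the external input and output, and $v$ and $z$ are the internal ones. Dropping the index $i$ denotes stacked vectors and block diagonal matrices. The entries of $\Phi$ are arbitrary, and vectors of dimension zero are allowed.

The *topology* is the undirected graph in which $i\ne j$ are adjacent when block $(i,j)$ or $(j,i)$ of $\Phi$ is nonzero. The *signal graph* is the directed graph on the scalar components of $v$ and $z$, with an arc for each nonzero entry of $A_{\bf SS}$ and $\Phi$. An *algebraic loop* is a cycle in the signal graph. There is none, for instance, when $A_{\bf SS}=0$.

We call (1) a *$\Delta$-network* if it has no algebraic loop, its topology has maximum degree at most $\Delta$, and every vector of every subsystem has dimension at most $\Delta$. Throughout, $\Delta$ is a constant. A $\Delta$-network is well-posed, and its overall matrices are

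$$
A=A_{\bf TT}+A_{\bf TS}\Psi A_{\bf ST},\qquad
B=B_{\bf T}+A_{\bf TS}\Psi B_{\bf S},\qquad
C=C_{\bf T}+C_{\bf S}\Psi A_{\bf ST},
$$

where $\Psi=\Phi(I-A_{\bf SS}\Phi)^{-1}$. These matrices may be dense.

Let $\mu_{\rm uo}$ be the minimal polynomial of $A$ on the unobservable subspace of $(A,C)$, and let $\mu_{\rm uc}$ be the corresponding polynomial of $(A^T,B^T)$. Their roots are exactly the unobservable and the uncontrollable modes. Transposing the matrices in (1) gives a $\Delta$-network with the same topology that realizes $(A^T,B^T)$. It therefore suffices to compute $\mu_{\rm uo}$.

The data lie in a field $\mathbb F$ whose characteristic is zero or larger than $N^4$. We count field operations, zero tests and operations on indices. Random field elements are drawn independently and uniformly from $\{1,\dots,N^4\}$. By the Schwartz–Zippel lemma, a nonzero polynomial of degree $r$ vanishes at a random point with probability at most $r/N^4$. Fast polynomial arithmetic and the fast Euclidean algorithm [28] are used freely.

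By a *class* we mean a set of graphs of bounded maximum degree that is closed under taking subgraphs. A class is *$\beta$-separable* if, for some constant $c$, each of its graphs with $s\ge2$ vertices splits into two parts of at least $s/3$ vertices that are joined by at most $cs^\beta$ edges. It has *strongly sublinear separators* if this holds for some $\beta<1$. Under a degree bound, planar and minor-free graphs have $\beta=1/2$ [21]. Lattices and nearest neighbor graphs in dimension $r\ge2$ have $\beta=1-1/r$ [22].

The first lemma says that a square matrix is cheap to apply, per vector, when there are enough vectors.

**Lemma 1** ([16]–[18]).

1. Let $0<\varepsilon<1$ and $\kappa(\varepsilon)=\lceil e^{2/\varepsilon}\rceil$. If $m\ge s^{\kappa(\varepsilon)}$, an $s\times s$ matrix can be multiplied by an $s\times m$ matrix in $O(s^{1+\varepsilon}m)$ operations.
2. If $r\le s^{0.17}$, an $r\times s$ matrix can be multiplied by an $s\times s$ matrix in $s^{2+o(1)}$ operations.

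The value of $\kappa$ comes from [17], where the exponent for multiplying $s\times s$ by $s\times s^\kappa$ is bounded by $\log_q[(q+2)^{\kappa+2}(\kappa+1)^{\kappa+1}/(\kappa+2)^{\kappa+2}]$ for integers $q\ge2$. For $q=\kappa$ this is less than $\kappa+1+2/\ln\kappa$. Larger $m$ is handled by grouping columns.

A graph is a *$\varphi$-expander* if every set $U$ of at most half its vertices is left by at least $\varphi|U|$ edges.

**Lemma 2.** Let a graph have $N$ vertices and maximum degree at most $\Delta$, and let $0<\varphi<1$.

1. (Saranurak and Wang [19].) A randomized algorithm with running time $\tilde O(N/\varphi)$ partitions the vertices, with high probability, into sets that induce $\varphi$-expanders, with $\tilde O(\varphi N)$ edges between different sets.
2. (Chuzhoy and Nimavat [20, Theorem 1.1].) There is an absolute constant $c_*$ such that, if the graph is a $\varphi$-expander, it contains as a minor every simple graph with at most $N(\varphi/\Delta)^{c_*}/(c_*\log N)$ vertices and edges in total.

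Part 1 is stated in [19] for conductance, which is the stronger property. The next lemma is the block Wiedemann method [8]–[10]. A short proof of the form we need is included in the appendix.

**Lemma 3.** Let $M$ be any matrix of order $n\le\Delta N$, let $m\le N$ and $h=\lceil\Delta N/m\rceil$, and let $X,Y$ be random $n\times m$ matrices. From the matrices $X^TM^tY$, $0\le t<2h$, one can compute $\mu_M$ with high probability in $\tilde O(m^{O(1)}N)$ operations.

## III. Subquadratic Verification for Networks with Small Separators

Partition the subsystems into clusters. A *link* is a pair consisting of a scalar component of $z$ and a cluster, other than the one producing it, that reads it through $\Phi$. Suppose cluster $j$ has $n_j$ states, $b_j$ incoming links and $e_j$ outgoing links. The total number of links, $q=\sum b_j=\sum e_j$, is at most $2\Delta$ times the number of edges between clusters.

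Set $d=0$ and eliminate the signals inside each cluster. This gives

$$
x_j(t+1)=F_jx_j+G_ju_j,\qquad w_j=E_jx_j+D_ju_j,\qquad y_j=H_jx_j+J_ju_j,\qquad u=\Pi w. \tag{2}
$$

Here $u_j$ and $w_j$ hold the values on the incoming and outgoing links, and $\Pi$ is a permutation matrix. Order the links according to a topological order of the signal graph. Through $D_j$, an outgoing link then depends only on earlier incoming links.

Even when $q$ is much smaller than $N$, there may be about $N$ measured outputs. The first step removes this difficulty.

**Lemma 4.** Each cluster in (2) can be replaced by one with at most $n_j$ states, the same links, the same matrix $D_j$, and exactly $b_j$ measured outputs, without changing $\mu_{\rm uo}$. The replacement is computed from that cluster alone, in time polynomial in its dimensions.

The new state space is the weakly unobservable subspace of the cluster [23]. It plays the role of the transmission zeros in [1], and it needs no rank assumption. From now on, (2) denotes the network after this replacement. Its state and output matrices are

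$$
A_1=F+GU,\qquad C_1=H+JU,\qquad U=(I-\Pi D)^{-1}\Pi E,
$$

and $C_1$ has only $q$ rows.

Unobservable modes are those that no output injection can move. Local injections are not enough to identify them, since these also leave decentralized fixed modes in place [24]. A dense injection would destroy the structure of the network. We use the following intermediate construction.

Draw random $n_j\times(b_j+e_j)$ matrices $\Gamma_j$ and random scalars $\alpha_1,\dots,\alpha_{3q}$ and $\alpha'_1,\dots,\alpha'_q$. Put

$$
B_1=\mathbf{diag}\{[\,G_j\ \ \Gamma_j\,]\},\qquad
\Omega=\Big[\frac{\alpha_i\alpha'_l}{i+l}\Big]_{i\le3q,\ l\le q},\qquad
A_2=A_1+B_1\Omega C_1. \tag{3}
$$

Since $\Omega$ is a diagonally scaled Hankel matrix, it can be applied to a row or column vector in $\tilde O(q)$ operations.

**Lemma 5.** With high probability, $\mu_{\rm uo}=\gcd(\mu_{A_1},\mu_{A_2})$.

Two minimal polynomials remain to be found. The data for Lemma 3 amount to about $N$ time steps, summed over all trajectories. Updating every state at every step would again cost about $N^2$ operations. Part 2 of the next lemma avoids this.

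**Lemma 6.** Let $M\in\{A_1,A_2\}$ and $1\le k\le N$, and let $R\ge1$ bound $2n_j+4k(b_j+e_j)$ for all $j$.

1. The matrix $M$ can be applied to a row or column vector in $\tilde O(NR)$ operations.
2. Fix $0<\varepsilon<1$ and let $m\ge R^{\kappa(\varepsilon)}$. After a preprocessing of cost $NR^{O(1)}$, the product $M^kY$ can be computed for any $Y$ with $m$ columns in $\tilde O\big((N+kq)\,mR^\varepsilon\big)$ operations.

Taking single subsystems as clusters and $k=m=1$, Lemmas 3–5 and Lemma 6(1) give a baseline for all topologies.

**Corollary 1.** For every $\Delta$-network, $\mu_{\rm uo}$ and $\mu_{\rm uc}$ can be computed with high probability in $\tilde O(N^2)$ operations.

When $q$ is about $N/k$, Lemma 6(2) makes $k$ steps almost as cheap as one. This leads to the following procedure. Its parameters $k$ and $m$ are small powers of $N$, specified in the appendix.

**Observability Verification Algorithm.**

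1. Partition the topology by Lemma 2(1) with $\varphi=1/k$.
2. Form the cluster models (2), reduce them by Lemma 4, and draw the random data in (3).
3. Put $h=\lceil\Delta N/m\rceil$ and $L=\lceil2h/k\rceil$. For $M=A_1$ and for $M=A_2$, draw $X$ and $Y$ with $m$ columns, and proceed as follows.
   - (a) Compute $X^TM^i$ for $0\le i<k$ by Lemma 6(1).
   - (b) Compute $M^{kl}Y$ for $0\le l<L$ by Lemma 6(2).
   - (c) Obtain all $X^TM^{i+kl}Y$ from one rectangular matrix product.
   - (d) Compute $\mu_M$ by Lemma 3.
4. Return $\gcd(\mu_{A_1},\mu_{A_2})$. Declare the network observable if this polynomial is $1$.

**Theorem 1.** For every $0\le\beta<1$ there is a $\delta\ge2^{-O(1/(1-\beta))}$ with the following property. Fix a $\beta$-separable class $\mathcal G$ and a constant $\Delta$. For every $\Delta$-network with $N$ subsystems and topology in $\mathcal G$, the polynomials $\mu_{\rm uo}$ and $\mu_{\rm uc}$ can be computed with high probability in $O(N^{2-\delta})$ operations.

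The probability refers only to the choices of the algorithm. The network is arbitrary, and no decomposition of it has to be supplied. In particular, zeros shared by all subsystems, which [1] identifies as its expensive case, cause no difficulty.

Because Theorem 1 finds the hidden modes themselves, it also decides the properties that govern state estimation.

**Corollary 2.** Under the assumptions of Theorem 1, the following tasks can be solved with high probability.

1. For rational data with numerators and denominators of at most $b$ bits, controllability and observability can be decided in $\tilde O(N^{2-\delta}+Nb)$ bit operations.
2. For real data, $O(N^{2-\delta})$ exact arithmetic operations and sign tests decide stability, stabilizability, detectability, and the absence of uncontrollable modes on the unit circle. This includes the conditions for convergence of the Kalman filter in [1, Lemma 4].
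3. In $O(N^{2-\delta})$ operations one can compute a polynomial whose roots are the eigenvalues common to all matrices $A-KC$, with $K$ block diagonal by subsystems. These are the error modes that no constant gain can move in the distributed predictor of [2].

## IV. Networks without Small Separators

We now ask whether another sparsity property of the topology could serve equally well. The next theorem shows that a class without strongly sublinear separators already contains the general problem.

**Theorem 2.** Let $\mathcal G$ be a class without strongly sublinear separators, and fix $\Delta$ and $\eta>0$. There are a constant $\Delta'$ and infinitely many integers $s$, each with a table of size $\tilde O(s^{1+\eta})$, for which the following holds. Given the table, every $\Delta$-network with at most $s$ subsystems can be converted in $\tilde O(s^{1+\eta})$ operations into a $\Delta'$-network that has

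- at most $s^{1+\eta}$ subsystems,
- a topology in $\mathcal G$, and
- the same matrices $A$, $B$ and $C$, up to the order of coordinates.

The table describes one fixed routing network inside one graph of $\mathcal G$. It does not depend on the wiring or the dynamics of the network being converted.

**Corollary 3.** Let $\mathcal G$ be as in Theorem 2, and let $1\le\gamma<\gamma'$. Suppose that, for every $\Delta$, observability of $\Delta$-networks with topology in $\mathcal G$ can be decided in $O(N^\gamma)$ operations. Then each of the following problems can be decided in $O(s^{\gamma'})$ operations for infinitely many $s$, given a table that depends only on $s$:

1. observability of $\Delta$-networks with $s$ subsystems and unrestricted topology, for any fixed $\Delta$;
2. nonsingularity of $s\times s$ matrices with at most three nonzero entries in each row and column.

General matrices with $O(s)$ nonzero entries reduce to the second problem [13]. To our knowledge, the exponent $2$ of Wiedemann's method has not been improved for it. Suppose that no improvement is possible, even for infinitely many sizes and with such tables. Then Theorem 1 and Corollary 3 give an exact characterization: *a class admits a test with an exponent below $2$, valid for every $\Delta$, if and only if it has strongly sublinear separators.* The two theorems themselves do not depend on this supposition.

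## V. Concluding Remarks

For networks with bounded dimensions and degrees and without algebraic loops, strongly sublinear separators suffice to find all hidden modes in subquadratic time. All other subgraph-closed classes are as hard as unrestricted sparse topologies, in the nonuniform sense of Theorem 2.

These are statements about exact computation. The saving $\delta$ is small and rests on asymptotically fast matrix multiplication, and we make no claim about practical speed or floating point stability. The converse is a reduction, not an unconditional lower bound. It remains open whether Theorem 1 extends, for every $\beta<1$, to well-posed networks with algebraic loops, to deterministic algorithms, or to the dimension of the unobservable subspace.

## Appendix: Proofs of the Technical Results

We may assume that $N$ exceeds any fixed constant, since smaller networks can be treated directly. Eigenvalues and eigenvectors are taken over the algebraic closure of $\mathbb F$.

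**Proof of Lemma 3.** We first show that, with high probability, the column space of $[\,Y\ MY\ \cdots\ M^{h-1}Y\,]$ is $M$-invariant. Adding a multiple of $I$ to $M$ changes neither this space nor its invariance, so for this claim we may assume that $M$ is invertible.

Treat the entries of $Y$ as indeterminates, and let $v_1,v_2,\dots$ be the columns of $[\,Y\ MY\ M^2Y\ \cdots]$. Let $\ell\le n$ be the largest integer for which $v_1,\dots,v_\ell$ are independent over $\mathbb F(Y)$. Then $v_{\ell+1}$ lies in their span.

The substitution $Y\mapsto[\,v_2\ \cdots\ v_{m+1}]$ is an invertible linear change of variables. It defines an automorphism of $\mathbb F(Y)$ that sends every $v_i$ to $v_{i+1}$. Applying it repeatedly shows that each $v_i$ with $i>\ell$ lies in the span of its $\ell$ predecessors. The whole sequence thus has rank $\ell$ over $\mathbb F(Y)$, and rank at most $\ell$ for every numerical $Y$.

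A nonzero $\ell\times\ell$ minor of $[\,v_1\ \cdots\ v_\ell]$ has degree $\ell$, so it stays nonzero at a random $Y$ with high probability. Since $\ell\le mh$, the claim follows. It applies equally to $M^T$ and $X$.

Now let $S(\xi)=\sum_{t\ge0}X^TM^tY\xi^t$. We seek $m\times m$ polynomial matrices $P$ and $Q=\sum_iQ_i\xi^i$ with

$$
Q(0)=I,\qquad \deg Q\le h,\qquad \deg P<h,\qquad SQ\equiv P \pmod{\xi^{2h}}. \tag{a.1}
$$

For $t\ge0$, the coefficient of $\xi^{h+t}$ in $SQ$ is $X^TM^tW$, where $W=\sum_{i=0}^hM^{h-i}YQ_i$. By the claim for $Y$, some choice with $Q_0=I$ gives $W=0$, so (a.1) is solvable. Every solution satisfies $X^TM^tW=0$ for $t<h$, and hence for all $t$ by the claim for $X$. Thus every solution gives $S=PQ^{-1}$ exactly.

The matrix Padé problem (a.1) involves only the given data, and can be solved in $\tilde O(m^{O(1)}h)$ operations [27]. Newton iteration then yields the first $2n$ coefficients of $S$ in $\tilde O(m^3N)$ operations. Their $(1,1)$ entries are $x^TM^ty$ for random vectors $x$ and $y$. The minimal recurrence of this scalar sequence is $\mu_M$ with probability at least $1-2n/N^4$ [8], [29]. The fast Euclidean algorithm finds it in $\tilde O(N)$ operations. ◇

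**Proof of Lemma 4.** Fix a cluster and omit its index. Let $\mathcal V$ be the space of initial states from which some input sequence $u$ keeps $y$ identically zero. It is the limit, reached within $n$ steps, of the decreasing sequence

$$
\mathcal V_0=\mathbb F^n,\qquad
\mathcal V_{i+1}=\{x:\ Hx+Ju=0\text{ and }Fx+Gu\in\mathcal V_i\text{ for some }u\}.
$$

Define

$$
\mathcal W=\{(x,u)\in\mathcal V\times\mathbb F^b:\ Hx+Ju=0,\ Fx+Gu\in\mathcal V\}.
$$

The projection $\mathcal W\to\mathcal V$ is onto, so $\mathcal W$ has codimension at most $b$ in $\mathcal V\times\mathbb F^b$. It is therefore the kernel of a linear map $(x,u)\mapsto\tilde Hx+\tilde Ju$ with values in $\mathbb F^b$. Choose a linear projection $\pi$ onto $\mathcal V$. The new cluster has state space $\mathcal V$ and equations

$$
x(t+1)=\pi(Fx+Gu),\qquad w=Ex+Du,\qquad \tilde y=\tilde Hx+\tilde Ju.
$$

In either cluster, a trajectory has measured output identically zero exactly when $(x(t),u(t))\in\mathcal W$ for all $t\ge0$. On $\mathcal W$ the two state updates agree, and so do the two expressions for $w$. The clusters therefore have the same zero-output trajectories $(x,u,w)$.

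After imposing $u=\Pi w$, the two networks also have the same zero-output trajectories. Both are well-posed, because $D$ is unchanged. The unobservable subspace consists of the initial states of these trajectories, and the state matrix acts on it by the time shift. Hence $\mu_{\rm uo}$ is unchanged. All computations are linear algebra within the cluster. ◇

**Proof of Lemma 5.** Let $\mathcal N$ be the unobservable subspace of $(A_1,C_1)$. Let $(\bar A,\bar B,\bar C)$ be the quotient of $(A_1,B_1,C_1)$ by $\mathcal N$. It is observable by construction.

*Step 1: with high probability, the quotient is controllable.* Let $\mathcal N_j$ be the unobservable subspace of $F_j$ with respect to the outputs $E_j$ and $H_j$ together. For $x\in\bigoplus_j\mathcal N_j$ we have $Ux=0$. Hence $C_1x=0$, and $A_1x=Fx$ lies again in $\bigoplus_j\mathcal N_j$. It follows that $\bigoplus_j\mathcal N_j\subseteq\mathcal N$.

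The map induced by $F_j$ on $\mathbb F^{n_j}/\mathcal N_j$ is observable from $b_j+e_j$ outputs. It therefore has at most $b_j+e_j$ nontrivial invariant factors, and is controllable from some set of $b_j+e_j$ vectors. So some maximal minor of its controllability matrix is a nonzero polynomial in $\Gamma_j$, of degree at most $n_j$. With high probability, all these quotient maps are controllable from the respective $\Gamma_j$. Fix such a choice.

If $(\bar A,\bar B)$ were uncontrollable, the PBH test would give a nonzero row vector $\zeta$ and a scalar $\lambda$ with

$$
\zeta A_1=\lambda\zeta,\qquad \zeta B_1=0,\qquad \zeta\mathcal N=0.
$$

The second equation gives $\zeta G=0$, so the first becomes $\zeta F=\lambda\zeta$. Each block of $\zeta$ then satisfies $\zeta_jF_j=\lambda\zeta_j$, $\zeta_j\Gamma_j=0$ and $\zeta_j\mathcal N_j=0$. By the choice of $\Gamma_j$, every $\zeta_j$ is zero, a contradiction.

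*Step 2: with high probability, $\bar A+\bar B\Omega\bar C$ shares no eigenvalue with $A_1$.* Fix an eigenvalue $\lambda$ of $A_1$. Put $T=\lambda I-\bar A$ and $f(Z)=\det(T-\bar BZ\bar C)$, where $Z$ is an arbitrary $3q\times q$ matrix.

By the PBH test, $\bar C$ is injective on $\ker T$, and $\bar B$ maps onto the cokernel of $T$. Choose $Z$ so that $\bar BZ\bar C$ induces an isomorphism from the kernel to the cokernel. Let $r$ be their common dimension. In bases in which $T=\mathbf{diag}\{I,0\}$, the coefficient of $\tau^r$ in $f(\tau Z)$ is a nonzero multiple of the determinant of this isomorphism. Thus $f$ is not identically zero.

Expansion of the determinant and the Cauchy–Binet formula give

$$
f(Z)=\sum_{|\mathcal I|=|\mathcal K|}c_{\mathcal I,\mathcal K}\det Z_{\mathcal I,\mathcal K}.
$$

The sum runs over all minors of $Z$, including the empty one, and some coefficient is nonzero.

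Every square submatrix of $[1/(i+l)]$ is a nonsingular Cauchy matrix, since the characteristic is zero or exceeds $4q$. Hence $\det\Omega_{\mathcal I,\mathcal K}$ is a nonzero multiple of $\prod_{i\in\mathcal I}\alpha_i\prod_{l\in\mathcal K}\alpha'_l$. These monomials are distinct, so $f(\Omega)$ is a nonzero polynomial in $(\alpha,\alpha')$ of degree at most $2q$. A union bound over the $O(N)$ eigenvalues gives failure probability $O(N^{-2})$.

*Step 3.* Since $C_1\mathcal N=0$, the map $A_2$ agrees with $A_1$ on $\mathcal N$. It induces $\bar A+\bar B\Omega\bar C$ on the quotient. By Step 2, the minimal polynomial $\bar\mu$ of this quotient map is coprime to $\mu_{A_1}$, and therefore to its divisor $\mu_{\rm uo}$. Hence $\mu_{A_2}=\mu_{\rm uo}\bar\mu$, and $\gcd(\mu_{A_1},\mu_{A_2})=\mu_{\rm uo}$. ◇

**Proof of Lemma 6.** We treat $A_2$. Setting $\Omega=0$ gives $A_1$.

For part 1, write

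$$
M=F+B_1\Omega H+(G+B_1\Omega J)(I-\Pi D)^{-1}\Pi E.
$$

The block diagonal factors have $O(NR)$ nonzero entries. So does $I-\Pi D$, which is unit triangular in the order of the links. The factor $\Omega$ costs $\tilde O(q)$, and $q=O(N)$. This proves part 1.

For part 2, consider first the following *online problem*. A strictly lower triangular matrix $T$ of order $\ell\le R$ is given. Rows $f_1,\dots,f_\ell$ of length $m$ arrive one at a time, and $\sum_{i'<i}T_{ii'}f_{i'}$ must be available as soon as $f_1,\dots,f_{i-1}$ have arrived.

Pad $\ell$ to a power of two and keep an accumulator for each index. For every dyadic interval, with left half $\mathcal I$ and right half $\mathcal K$, wait until the last row of $\mathcal I$ has arrived. Then add $T_{\mathcal K,\mathcal I}f_{\mathcal I}$ to the accumulators in $\mathcal K$. Each pair $i'<i$ is split by exactly one such interval, and its left half ends before $i$. Every accumulator is therefore complete in time. By Lemma 1(1), the intervals with halves of length $s$ cost $O((\ell/s)s^{1+\varepsilon}m)$ together. Summing over powers of two gives a total of $O(\ell mR^\varepsilon)$.

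The recursion $x(t+1)=Mx(t)$ is the network (2) with an extra term $[\,G_j\ \Gamma_j\,]\nu_j$ in each state update, where $\nu=\Omega y$. Describe $k$ steps of it by the following sequence of events, in each of which a cluster receives or emits one scalar.

1. Every cluster receives $x_j(0)$.
2. For $t=0,\dots,k-1$, the links are processed in order, each value being emitted by its producer and then received by its reader. Next, every cluster emits $y_j(t)$. Then $\nu(t)=\Omega y(t)$ is computed, and every cluster receives $\nu_j(t)$.
3. Every cluster emits $x_j(k)$.

Cluster $j$ takes part in $\ell_j=2n_j+k(4b_j+2e_j)\le R$ events, and $\sum_j\ell_j=O(N+kq)$. By (2) and the order of the links, each value it emits is a fixed linear combination of values it received earlier. The coefficients form a strictly lower triangular matrix $T_j$ of order $\ell_j$. This matrix is found by running the isolated cluster on unit inputs, which costs $NR^{O(1)}$ for all clusters together.

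Now process the $m$ columns of $Y$ simultaneously, so that every value becomes a row of length $m$. Each cluster solves the online problem for $T_j$, with $f_i$ equal to the received row at a reception and to zero at an emission. The intermediate states are never formed. The clusters spend $O((N+kq)mR^\varepsilon)$ operations, and the products with $\Omega$ cost $\tilde O(kqm)$. ◇

**Proof of Theorem 1.** By duality it suffices to treat $\mu_{\rm uo}$. Correctness of the algorithm follows from Lemmas 3–5, because the exponents $i+kl$ cover $0,\dots,2h-1$. It remains to choose the parameters and bound the cost. Define the constants

$$
a=\Big\lceil\frac1{1-\beta}\Big\rceil,\qquad
\varepsilon=\frac1{4(a+2)},\qquad
g=(a+2)\kappa(\varepsilon)+1,\qquad
\rho=\frac1{c_0g},
$$

where $c_0\ge10$ is an absolute constant fixed below. Put

$$
k=\lfloor N^\rho\rfloor,\qquad R=k^{a+2},\qquad m=R^{\kappa(\varepsilon)}.
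$$

Then $R^\varepsilon=k^{1/4}$, $R\le km=k^g\le N^{1/c_0}$ and $mL=\Theta(N/k)$.

Step 1 costs $\tilde O(Nk)$ and gives $q=\tilde O(N/k)$. A cluster with $s\ge2$ subsystems induces a $(1/k)$-expander that belongs to $\mathcal G$. Its balanced cut gives $s/(3k)\le cs^\beta$, so $s=O(k^a)$. Consequently

$$
2n_j+4k(b_j+e_j)=O(k^{a+1})\le R
$$

for large $N$, and Lemma 6 applies.

Steps 1, 2, 3(a), 3(d) and 4, together with the preprocessing in Lemma 6, cost $\tilde O(N(km)^{c_1})$ for an absolute constant $c_1$. We take $c_0\ge2c_1$, which makes this $\tilde O(N^{3/2})$.

Step 3(b) uses Lemma 6(2) fewer than $L$ times. Its cost is

$$
\tilde O\big(L(N+kq)mR^\varepsilon\big)=\tilde O(N^2k^{-3/4}).
$$

Step 3(c) multiplies a matrix with $km$ rows by a matrix with $mL$ columns, with inner dimension at most $\Delta N$. Cut the inner dimension into $O(k)$ blocks of length $mL$, padding with zeros. For large $N$ we have $km\le N^{0.1}\le(mL)^{0.17}$. By Lemma 1(2), the cost is $O(k)\,(N/k)^{2+o(1)}=N^{2+o(1)}/k$.

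The total is $O(N^{2-\delta})$ with $\delta=\rho/2$. Since $g=2^{O(a)}$, this $\delta$ has the stated size. ◇

**Proof of Corollary 2.** For part 1, the absence of algebraic loops makes $\Psi$ a finite sum of products of the data. After denominators are cleared, the minors of the observability matrix are therefore integers with $(Nb)^{O(1)}$ bits. Fix a nonzero minor of largest order. Only $(Nb)^{O(1)}$ primes divide it or a denominator of the data.

A random prime $p>N^4$ with $O(\log(Nb))$ bits, drawn from a sufficiently long interval, avoids these primes with high probability. Reduction modulo $p$ then preserves the rank of the observability matrix, and the reduced topology is still in $\mathcal G$. The multiplication schemes of Lemma 1 can be fixed with rational constants, so they are valid modulo all large primes. Apply Theorem 1 over $\mathbb F_p$, where each operation has polylogarithmic bit cost. Controllability is dual.

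For part 2, note that $\mu_A$ is the polynomial $\mu_{\rm uo}$ of the network with its external outputs deleted. Each property asks whether $\mu_A$, $\mu_{\rm uo}$ or $\mu_{\rm uc}$ has all its roots in the open unit disc, or none on the unit circle. After a Möbius transformation, the Routh–Hurwitz and Sturm theorems express these questions through greatest common divisors and Cauchy indices. These take $\tilde O(N)$ arithmetic operations and sign tests [28], [30].

For part 3, draw a random block diagonal $K$. The matrix $A-KC$ is the state matrix of the $\Delta$-network with $A_{\bf TT}-KC_{\bf T}$ and $A_{\bf TS}-KC_{\bf S}$ in place of $A_{\bf TT}$ and $A_{\bf TS}$. If an eigenvalue $\lambda$ of $A$ is not common to all such matrices, then $\det(\lambda I-A+KC)$ is a nonzero polynomial in $K$ of degree $O(N)$. By a union bound, $\gcd(\mu_A,\mu_{A-KC})$ has the required roots with high probability. ◇

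**Proof of Theorem 2.** *Step 1: for every $0<\theta<1$, the class contains $N^{-\theta}$-expanders on $N$ vertices for arbitrarily large $N$.* Suppose not. Then every graph of $\mathcal G$ with $r\ge r_0$ vertices has a nonempty set $U$ of at most $r/2$ vertices that is left by fewer than $r^{-\theta}|U|$ edges.

Take a graph of $\mathcal G$ with $r\ge2r_0$ vertices. Remove such sets from the remaining graph for as long as more than $2r/3$ vertices remain. At the end, between $r/3$ and $2r/3$ vertices remain. They are joined to the removed vertices by at most $(2r/3)^{-\theta}(2r/3)\le r^{1-\theta}$ edges. Thus $\mathcal G$ is $(1-\theta)$-separable, a contradiction.

*Step 2: the table.* Let $s$ and $\Lambda\ge\max\{2,\Delta^2\}$ be powers of two, with $\Lambda$ constant. A Beneš network with $\Lambda s$ inputs and outputs has $O(s\log s)$ switches of degree four. It realizes any permutation by edge-disjoint paths, which can be found in $\tilde O(s)$ time [31]. Add $s$ terminal vertices, and attach $\Lambda$ inputs and $\Lambda$ outputs to each. Subdivide every edge to obtain a simple graph $\mathcal U_s$, of size $O(s\log s)$ and maximum degree $2\Lambda$.

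Take an expander from Step 1 with $N$ vertices. Let $s$ be the largest power of two for which $\mathcal U_s$ satisfies the size bound of Lemma 2(2), used with the degree bound of $\mathcal G$. Then $s\ge N^{1-c_*\theta}/O(\log^2N)$. For $\theta$ small enough and $N$ large, this gives $N\le s^{1+\eta}$. Infinitely many $s$ arise in this way.

Since $\mathcal U_s$ is a minor of the expander, its vertices correspond to disjoint connected branch sets, and adjacent vertices have adjacent branch sets. Choose a root in each branch set. For each edge of $\mathcal U_s$, choose a path between the two roots within the union of the two branch sets. Every vertex of the expander lies on at most $2\Lambda$ of these paths. The table lists the roots and the paths.

*Step 3: the conversion.* Given a $\Delta$-network, place its $i$-th subsystem at the root of terminal $i$. Create one demand from $i$ to $j$ for each scalar internal output of $i$ and each neighbor $j$. Every terminal is the source of at most $\Lambda$ demands and the destination of at most $\Lambda$. All demands can therefore be routed along edge-disjoint paths of $\mathcal U_s$. The table turns these paths into walks in the expander, and the walks visit each vertex $O(\Lambda)$ times in total.

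At every intermediate visit, add one scalar internal input and one scalar internal output to the subsystem at that vertex, with the static equation $z=v$. Connect these relays along the walk. Let the destination read the last signal of the walk, with the coefficients that $\Phi$ assigned to the original signal. Unused vertices carry empty subsystems.

The new topology is a subgraph of the expander, so it belongs to $\mathcal G$. Degrees and dimensions are bounded by a constant $\Delta'$. Contracting each relay chain into its source recovers the original signal graph, so there is no algebraic loop. The relays copy signals without delay and have no states or external channels. Hence $A$, $B$ and $C$ are unchanged. The construction takes $\tilde O(N)$ operations. ◇

**Proof of Corollary 3.** Choose $\eta>0$ with $(1+\eta)\gamma<\gamma'$. Convert the given network by Theorem 2 and run the assumed test. This proves part 1.

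For part 2, let $S$ be the given matrix. Take $s$ scalar subsystems with $x(t+1,i)=0$, $z(t,i)=x(t,i)$ and $y(t,i)=v(t,i)$, and put $\Phi=S$. This is a $6$-network with $A=0$ and $C=S$. It is observable exactly when $S$ is nonsingular, so part 1 applies. ◇
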